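# An interior-point trust-region algorithm reaching strong stationarity in $O(\varepsilon^{-3/2})$ iterations under MPCC-LICQ, with application to nonlinear bilevel programming

Claude

*Autonomous unpublished manuscript*

**Abstract:** A nonlinear bilevel programming (NBLP) problem with a convex lower level is written as a mathematical program with complementarity constraints (MPCC). We give an interior-point algorithm for this MPCC that solves one ellipsoidal trust-region subproblem per iteration and uses no problem constants. We assume a lower bound on the objective, bounded derivatives and Lipschitz Hessians on a convex set containing the generated points. Under a uniform form of the linear independence constraint qualification (MPCC-LICQ), the algorithm reaches strong stationarity with residual $O(\varepsilon)$ in $O(\varepsilon^{-3/2})$ iterations, complementarity being measured by products. Strict complementarity is not needed, and the exponent is optimal among dimension-free bounds. When abnormal multipliers are uniformly excluded, which is a weaker assumption, a second variant reaches approximate M-stationarity in $O(\varepsilon^{-2})$ iterations. A modification of this variant needs only $O(\varepsilon^{-3/2})$ evaluations, at the price of $O(\varepsilon^{-3})$ iterations.

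**Keywords:** nonlinear bilevel programming; complementarity constraints; interior-point method; trust region; global convergence; worst-case complexity

**Mathematics Subject Classification:** 65K05, 90C30, 90C33, 90C60

## 1. Introduction

A bilevel program describes a leader who must anticipate the optimal response of a follower [5]. When the follower has inequality constraints, this response is generally not differentiable, and the leader faces a combinatorial choice of active constraints. We study the optimistic NBLP problem

$$\min_{t,y}\ f_u(t,y)\quad\text{s.t.}\quad g_u(t,y)\le0,\qquad y\in\arg\min_{y'}\{f_l(t,y'):g_l(t,y')\le0\},\tag{1.1}$$

where $f_l(t,\cdot)$ and the components of $g_l(t,\cdot)$ are convex. Slack variables and the Karush-Kuhn-Tucker (KKT) conditions of the follower lead to

$$\begin{aligned}\min\quad&f_u(t,y)\\ \text{s.t.}\quad&g_u+s_u=0,\qquad\nabla_yf_l+\nabla_yg_l\,\mu=0,\qquad g_l+s_l=0,\\ &s_u,s_l,\mu\ge0,\qquad s_l^T\mu=0.\end{aligned}\tag{1.2}$$

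Each feasible point of (1.2) gives a feasible point of (1.1). The converse holds whenever the follower has multipliers. With $x=(t,y,s_u,s_l,\mu)$, problem (1.2) has the form

$$\min_{x\in\mathbb R^n}\ f(x)\quad\text{s.t.}\quad h(x)=0,\qquad x_j\ge0\ \ (j\in I),\qquad x_ix_{i'}=0\ \ (i\in I_c).\tag{1.3}$$

Here $h:\mathbb R^n\to\mathbb R^m$, and $I_c\subseteq I$ is a union of disjoint pairs $\{i,i'\}$.

Our starting point is the interior-point trust-region algorithm of El-Sobky and Ashry [7]. Their main result, Theorem 3.2, states that a scaled reduced gradient and the constraint violation tend to zero. It assumes a uniformly full-rank scaled Jacobian and bounded multiplier estimates, and it gives no rate. Also, their single-level problem omits the conditions $\mu\ge0$ and $s_l^T\mu=0$, which can change the answer. For $f_u=t^2+y$, $f_l=(y-1)^2$ and $g_l=-y$, their problem is solved by $(t,y)=(0,0)$, although the follower always chooses $y=1$. We therefore keep both conditions.

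For ordinary nonlinear programs, good rates are known. The order $\varepsilon^{-3/2}$ is attained for linear constraints in [10] and for nonlinear equalities in [6]. Hinder and Ye [12] find Fritz John points with $O(\varepsilon^{-7/4})$ trust-region subproblems. Jiang et al. [16] transfer unconstrained rates to inequality constraints under LICQ. For nonlinear equalities with a conic constraint, [11] obtains $\tilde O(\varepsilon^{-7/2})$ iterations under a constraint qualification and $\tilde O(\varepsilon^{-11/2})$ without one. These results do not settle (1.3). If $I_c\ne\emptyset$, the Mangasarian-Fromovitz qualification fails at every feasible point, so every feasible point is a Fritz John point [19].

The appropriate notions for (1.3) are strong (S-), Mordukhovich (M-) and Clarke (C-) stationarity, in decreasing order of strength [19, 24]. Relaxation, penalty and interior-penalty methods have S-stationary limits under MPCC-LICQ together with further conditions, such as upper-level strict complementarity, control of the penalty parameter, or exact second-order subproblem solutions [1, 14, 17, 20]. An active-set method for linear complementarity constraints is given in [9], and M-stationary limits under weak qualifications are obtained in [15]. None of these results is a worst-case rate.

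Worst-case bounds for C- and M-stationarity appear in [22, 23]. With their first-order inner solvers, the bound for a single smoothed subproblem is already of order $\varepsilon^{-2}$. First-order bounds for smoothed or penalized bilevel problems with lower-level constraints are given in [13, 21]. Bi et al. [2] attain $O(\varepsilon^{-3/2})$ when the lower level is strongly convex and unconstrained.

We show that the order $\varepsilon^{-3/2}$ persists with nonlinear, coupled inequality constraints at both levels. Under the smoothness and boundedness assumption of Section 3.1, we prove the following.

- Under uniform MPCC-LICQ, approximate S-stationarity is reached with $O(\varepsilon^{-3/2})$ trust-region subproblems, complementarity being measured by products. Limit points are S-stationary and satisfy a second-order necessary condition.
- Under the uniform no nonzero abnormal multiplier constraint qualification (NNAMCQ), approximate M-stationarity in the same measure is reached with $O(\varepsilon^{-2})$ subproblems.
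- Under uniform NNAMCQ, $O(\varepsilon^{-3/2})$ evaluations and $O(\varepsilon^{-3})$ subproblems suffice, even when complementarity is measured by minima.
- From a feasible start, the residual can be driven to zero with no constraint qualification.

For a feasible start, the qualifications are needed only near the feasible set. Otherwise they are also needed at nearly complementary points that are about as infeasible as the start or less so. We know of no published bound with exponent below 2 for S- or M-stationarity in (1.3). The algorithm is new, and we make no claim about the iteration of [7].

Several ingredients are borrowed. The combination of a barrier with a bilinear complementarity penalty is taken from [17]. The use of the negative curvature of this penalty goes back to [1, 14], and [1] is the closest precedent for our exchange step. Fixed-radius steps whose multiplier signals either descent or termination are used in [10, 12]. The second-order correction is classical [8]; see also [6]. Saving evaluations by working on a Taylor model is standard [4]. Our contribution is a quantitative exchange step between the two members of a pair, and a choice of scales under which it gains as much as a trust-region step.

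We write $X=\{x:x_j\ge0,\ j\in I\}$ and $X^\circ=\{x:x_j>0,\ j\in I\}$. Further,

$$\pi(x)=\tfrac12\sum_{i\in I_c}x_ix_{i'},\qquad\ell(x,\lambda)=f(x)+\lambda^Th(x),\qquad J=\nabla h^T,\qquad h''[u,v]=(u^T\nabla^2h_k\,v)_{k=1}^m.$$

The coordinate vectors are $e_j$, and $e_I=\sum_{j\in I}e_j$. Unmarked norms are Euclidean norms or the operator norms they induce.

Section 2 presents the algorithm and Section 3 analyzes it. Section 4 returns to problem (1.1), and Section 5 concludes.

## 2. An interior-point method with trust-region and exchange steps

We first define the residuals, the merit function and the scaling matrix. We then describe the steps and state the algorithms.

### 2.1. Stationarity and the scaling matrix

Call $(x,\lambda,\zeta)$ *admissible* if $x\in X$, $\zeta_j=0$ for $j\notin I$, and $\zeta_j\ge0$ for $j\in I\setminus I_c$. Let $\mathcal P(x,\zeta)$ be the following list:

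$$(x_j,\zeta_j)\ \text{ for }j\in I;\qquad(x_i,x_{i'})\ \text{ for }i\in I_c;\qquad(\zeta_i,\zeta_{i'})\ \text{ for }i\in I_c\text{ with }\zeta_i<0.$$

The residual of an admissible triple is

$$E(x,\lambda,\zeta)=\max\Big\{\|h(x)\|,\ \|\nabla_x\ell(x,\lambda)-\zeta\|,\ \max_{(\alpha,\beta)\in\mathcal P(x,\zeta)}|\alpha\beta|\Big\}.\tag{2.1}$$

The residual $\widehat E$ is defined in the same way, with $\min\{|\alpha|,|\beta|\}$ in place of $|\alpha\beta|$. Neither residual is scaled by the multipliers.

A point $x$ is *M-stationary* if $E(x,\lambda,\zeta)=0$ for an admissible triple. It is *S-stationary* if the triple can be chosen so that, in addition, $\zeta_i\ge0$ whenever $i\in I_c$ and $x_i=x_{i'}=0$. Our approximate form of this last condition is $\zeta_i\ge-Cx_{i'}$ for all $i\in I_c$, with $C$ independent of the tolerance.

Fix a tolerance $\varepsilon\in(0,1]$. The method has a regular variant R, in which $\vartheta=1$, and a degenerate variant D, in which $\vartheta=\varepsilon$. Choose $\eta\in[\varepsilon\vartheta,\sqrt{\varepsilon\vartheta}]$. The only adaptive parameter is $M\in\{4,8,16,\dots\}$, and we set

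$$\rho=\frac{M^4}{\vartheta},\qquad\delta=\frac{\varepsilon}{M^2},\qquad r=\frac{\eta}{M^3},\qquad\kappa=\varepsilon r,\qquad\tau=144\kappa.\tag{2.2}$$

These choices give

$$r^2\le\varepsilon M^{-6},\qquad\rho r\ge M\varepsilon,\qquad\rho\tau\le144M\varepsilon,\qquad\text{and }\ r\le\varepsilon M^{-3}\ \text{ in variant D}.\tag{2.3}$$

Let $\varphi(b)=\max_{\|\lambda\|\le M}\{\lambda^Tb-\frac\delta2\|\lambda\|^2\}$ be the Huber function. It is nonnegative and $M$-Lipschitz, and $M\|b\|-\varepsilon/2\le\varphi(b)\le M\|b\|$. Its gradient $b/\max\{\delta,\|b\|/M\}$ is $\delta^{-1}$-Lipschitz. The merit function on $X^\circ$ is

$$\Psi(x)=f(x)+\varphi(h(x))+\rho\,\pi(x)+\tau B(x),\qquad B(x)=\sum_{j\in I}\log(1+1/x_j)\ge0.\tag{2.4}$$

At the current iterate $x$, put $\lambda=\nabla\varphi(h(x))$ and $g=\nabla\Psi(x)$. Let $S$ be diagonal, with entries $1/x_j$ for $j\in I$ and $0$ otherwise. The scaling matrix is

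$$N=\frac{\varepsilon}{r}\,\mathrm{Id}+\tau S^2+\frac1\delta J^TJ.\tag{2.5}$$

### 2.2. Trust-region technique

- **How to correct a step**

Let $F(x,\gamma)=\{j:j\notin I\text{ or }x_j\ge\gamma\}$. In variant R, put $F=F(x,1/M)$ and let $J_F$ consist of the columns of $J$ indexed by $F$. We require

$$J_FJ_F^T\succeq M^{-2}\,\mathrm{Id}.\tag{2.6}$$

Let $K\in\mathbb R^{n\times m}$ have the rows $J_F^T(J_FJ_F^T)^{-1}$ on $F$ and zero rows elsewhere. Then $JK=\mathrm{Id}$ and $\|K\|\le M$. In variant D, put $F=\emptyset$ and $K=0$. In both variants, a step $v$ leads to the point

$$T(v)=x+v+c(v),\qquad c(v)=-\tfrac12K\,h''(x)[v,v].$$

- **How to compute the trust-region step**

Put $G(\lambda')=\nabla_x^2\ell(x,\lambda')+\rho\nabla^2\pi$, $\tilde\lambda=\lambda-K^Tg$ and $H=G(\tilde\lambda)$. Let $d$ be a global solution of

$$\min\ q(d)=g^Td+\tfrac12d^THd\qquad\text{s.t.}\quad d^TNd\le\kappa.\tag{2.7}$$

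In the variable $N^{1/2}d$ this is the standard trust-region subproblem. By [18], there is $\nu\ge0$ with

$$(H+\nu N)d=-g,\qquad H+\nu N\succeq0,\qquad\nu(\kappa-d^TNd)=0.\tag{2.8}$$

- **How to exchange the members of a pair**

Label a pair so that $x_i\ge x_{i'}$, and let $a=\min\{r,x_i/4\}$. The pair is *exchangeable* if

$$\rho\,a\,x_{i'}>\sqrt M\,\tau.\tag{2.9}$$

Its *exchange step* is $v=d+au$, where $u=(\mathrm{Id}-KJ)(e_{i'}-e_i)$. This step may multiply $x_{i'}$ by a large factor, which (2.7) does not allow.

- **How to estimate the multipliers**

The candidate output is given by

$$x^+=T(d),\qquad\lambda^+=\lambda+\frac\nu\delta Jd,\qquad z=-\tau\nabla B(x)-\nu\tau S^2d,\qquad\zeta=z-\rho\nabla\pi(x^+).\tag{2.10}$$

The input is a point $\bar x\in X$ with $\pi(\bar x)=0$. It need not satisfy $h(\bar x)=0$.

**Algorithm 2.1.** *(One stage, with $M$ fixed)*

**Step 0.** Set $x=\bar x+\kappa^2e_I$, or take any point of $X^\circ$ with a smaller value of $\Psi$.

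**Step 1.** In variant R, report failure if (2.6) is violated. Form $g$, $K$, $H$ and $N$.

**Step 2.** Solve (2.7) for $d$ and $\nu$.

**Step 3.** If $\nu\ge6$, set $v=d$. If $\nu<6$ and some pair is exchangeable, let $v$ be its exchange step. Otherwise go to Step 5.

**Step 4.** If $T(v)\in X^\circ$ and $\Psi(T(v))\le\Psi(x)-\kappa$, replace $x$ by $T(v)$ and go to Step 1. Otherwise report failure.

**Step 5.** If $x^+\in X^\circ$ and $E(x^+,\lambda^+,\zeta)\le M^2\varepsilon$, return this triple. Otherwise report failure.

**Algorithm 2.2.** *(Main algorithm)* Run Algorithm 2.1 with $M=4,8,16,\dots$ until it returns a triple.

An *iteration* is one execution of Step 1. It solves at most one subproblem and evaluates $f$, $h$ and their first two derivatives at no more than two points. The next algorithm evaluates them less often.

**Algorithm 2.3.** *(Reuse of Taylor models)* Run Algorithm 2.2 in variant D with $\eta=\varepsilon^2$ and the following changes, where $r_0=\sqrt\varepsilon/M$.

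a) The first point of a stage is its first *anchor* $\hat x$. In Steps 1–4 and in (2.10), replace $f$ and $h$ by their second-order Taylor polynomials at $\hat x$.

b) When Step 4 accepts a point $x$ with $\|x-\hat x\|\ge r_0$, evaluate the true functions there. If $\Psi(x)\le\Psi(\hat x)-\varepsilon r_0/6$, make $x$ the anchor. Otherwise report failure.

c) In Step 5, use the test $\widehat E(x^+,\lambda^+,\zeta)\le M^2\varepsilon$, computed with the true functions.

## 3. Global convergence theory

### 3.1. General assumptions

As in [7], the assumptions are imposed on a set containing the generated points. Let $\Omega\subseteq X$ be closed, convex and independent of $\varepsilon$. It contains $\bar x$, the points $\bar x+\kappa^2e_I$, all iterates, and all points $T(d)$ and $T(v)$ that lie in $X^\circ$. For $\sigma\in(0,1]$, put

$$\Omega_\sigma=\{x\in\Omega:\ \pi(x)\le\sigma,\ \|h(x)\|\le\|h(\bar x)\|+\sigma\}.$$

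**[A1]** The functions $f$ and $h$ are $C^2$ near $\Omega$, and $f\ge f_{\rm low}$ on $\Omega$. For some $L\ge1$, the norms of $\nabla f$, $J$, $\nabla^2f$ and $h''$ are at most $L$ on $\Omega$, and $\nabla^2f$ and $h''$ are $L$-Lipschitz there.

**[A2]** (Uniform MPCC-LICQ) There is $\sigma\in(0,1]$ such that, for every $x\in\Omega_\sigma$ and every unit vector $\lambda'$, the vector $\xi=J(x)^T\lambda'$ satisfies $\|\xi_{F(x,\sigma)}\|\ge\sigma$.

**[A3]** (Uniform NNAMCQ) There is $\sigma\in(0,1]$ such that every such vector $\xi$ satisfies at least one of the following:

(a) $\|\xi_{F(x,\sigma)}\|\ge\sigma$;

(b) $\xi_j\le-\sigma$ for some $j\in I\setminus I_c$;

(c) $\xi_i\le-\sigma$ and $|\xi_{i'}|\ge\sigma$ for some $i\in I_c$.

Clearly A2 implies A3. No bound on the multiplier estimates is assumed.

**Remark 3.1.** Pointwise MPCC-LICQ says that no $\lambda'\ne0$ gives a vector $\xi=J(x)^T\lambda'$ vanishing at all indices with $j\notin I$ or $x_j>0$. Pointwise NNAMCQ excludes only those $\xi$ that also satisfy $\xi_j\ge0$ on $I\setminus I_c$, and $\xi_{i'}=0$ whenever $i\in I_c$ and $\xi_i<0$.

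Let $\Omega$ be compact, and let one of these conditions hold at each $x\in\Omega$ with $\pi(x)=0$ and $\|h(x)\|\le\|h(\bar x)\|$. Then the corresponding uniform assumption holds. Otherwise, violations $(x_k,\lambda'_k)$ with $\sigma_k\to0$ would have a limit point violating the pointwise condition.

A compact $\Omega$ satisfying A1 exists, for example, if $\bar x$ is feasible, $f$ and $h$ are $C^3$, and $f+\|h\|+\pi$ has bounded level sets on $X$. Indeed, the iterates then stay in one such level set (see the proof of Lemma 3.2), and the steps are bounded because $\|K\|\le M$.

**Conventions.** In this section, the constants in $\lesssim$ and $O(\cdot)$ depend only on

$$L,\qquad\sigma,\qquad|I|,\qquad\|\bar x_I\|_1,\qquad\|h(\bar x)\|,\qquad f(\bar x)-f_{\rm low}.$$

"Large $M$" means that $M$ exceeds a threshold depending only on these numbers. In particular, nothing depends on $\varepsilon$, $\eta$, $n$ or $m$. If neither A2 nor A3 is assumed, take $\sigma=1$.

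### 3.2. Technical lemmas

Throughout this subsection A1 holds, and A2 holds whenever variant R is used. We begin with the properties of the subproblem.

**Lemma 3.1.** *For every $M$,*

$$\|d\|\le r,\qquad\|Sd\|\le\tfrac1{12},\qquad\tau\|Sd\|^2+\|Jd\|^2/\delta\le\kappa,\qquad q(d)\le-\nu\kappa/2.$$

*If $\nu<6$, then $\|\lambda^+-\lambda\|\le3$ and $0\le x_jz_j\le2\tau$ for $j\in I$. Consequently, every returned triple is admissible and satisfies*

$$\|\lambda^+\|\le M+3,\qquad\zeta_i\ge-\rho x^+_{i'}\quad(i\in I_c).\tag{3.1}$$

*Proof.* The first three bounds follow from $d^TNd\le\kappa$. By (2.8),

$$q(d)=-\tfrac12d^T(H+\nu N)d-\tfrac\nu2d^TNd\le-\nu\kappa/2.$$

Let $\nu<6$. Then $\|\lambda^+-\lambda\|\le6\sqrt{\kappa/\delta}=6M\sqrt r\le3$. For $j\in I$,

$$x_jz_j=\tau\Big(\frac1{1+x_j}-\frac{\nu d_j}{x_j}\Big),\qquad\frac{\nu|d_j|}{x_j}\le\min\Big\{\frac12,\frac{6r}{x_j}\Big\}\le\frac1{1+x_j},$$

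since $6r\le1/2$. This bounds $x_jz_j$. Finally, $z_j=0$ for $j\notin I$, and $\nabla\pi$ vanishes outside $I_c$. The remaining claims follow from (2.10). □

The next lemma bounds the length of a stage and locates its iterates.

**Lemma 3.2.** *Every stage has $O(M/\kappa)$ iterations, and its iterates satisfy*

$$\Psi(x)-f_{\rm low}\le M\|h(\bar x)\|+O(1),\qquad\pi(x)\lesssim M^{-3},\qquad\|h(x)\|\le\|h(\bar x)\|+O(1/M).\tag{3.2}$$

*In variant R with $M$ large, (2.6) holds and $\|K\|\le1/\sigma$.*

*Proof.* Let $x_0=\bar x+\kappa^2e_I$. By (2.3), $M\kappa^2\le1$ and $\rho\kappa^2\le1$. Hence

$$f(x_0)\le f(\bar x)+O(1),\qquad\varphi(h(x_0))\le M\|h(\bar x)\|+O(1),\qquad\rho\pi(x_0)\le\|\bar x_I\|_1+|I|.$$

Also $\tau B(x_0)\le144|I|\kappa\log(1+\kappa^{-2})\le288|I|$. Since $\Psi$ decreases, the first bound follows. The other two follow from

$$\Psi-f_{\rm low}\ge\varphi(h)+\rho\pi\ge M\|h\|-\tfrac12+\rho\pi.$$

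Each accepted step lowers $\Psi$ by at least $\kappa$, and $\Psi\ge f_{\rm low}$. This bounds the number of iterations. For large $M$ we have $x\in\Omega_\sigma$ and $F\supseteq F(x,\sigma)$, so A2 gives $J_FJ_F^T\succeq\sigma^2\,\mathrm{Id}$. □

We now compare the actual and predicted changes of $\Psi$. Let $\omega(s)=s-\log(1+s)$. Then $\omega(s)\le s^2$ for $|s|\le1/2$, and $\omega(s)\le|s|$ for $s\ge-1/2$.

**Lemma 3.3.** *Let $M$ be large, and let $v$ be $d$ or the exchange step chosen in Step 3. Suppose that $v_j\ge-x_j/2$ for $j\in I\setminus F$. Then $T(v)\in X^\circ$ and*

$$\Psi(T(v))-\Psi(x)\le q(v)+\frac{\|Jv\|^2}{\delta}+\tau\sum_{j\in I\setminus F}\omega(v_j/x_j)+O(\kappa/M).\tag{3.3}$$

*In particular, the step is accepted if $\nu\ge6$.*

*Proof.* Put $c=c(v)$ and $w=v+c$. By Lemma 3.2, $\|K\|\lesssim1$, so $\|v\|\lesssim r$ and $\|c\|\lesssim r^2$. For $j\notin F$ we have $w_j=v_j$. For $j\in I\cap F$ we have $|w_j|/x_j\lesssim Mr\le M^{-2}$. Thus $T(v)\in X^\circ$, and

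$$\tau\sum_{j\in I\cap F}\omega(w_j/x_j)\le\tau M^2\|w\|^2\lesssim\kappa/M.$$

Write $h(x+w)-h(x)=Jv+b$, so that $b=Jc+\frac12h''[w,w]+O(r^3)$. In variant R, $Jc=-\frac12h''[v,v]$, and so $\|b\|\lesssim r^3$. In variant D, $\|b\|\lesssim r^2$. In both cases (2.3) gives $\|b\|^2/\delta\lesssim\kappa/M$.

The Lipschitz continuity of $\nabla\varphi$ and the concavity of $\log(1+x_j)$ give

$$\begin{aligned}\varphi(h(x+w))-\varphi(h(x))&\le\lambda^T(h(x+w)-h(x))+(\|Jv\|^2+\|b\|^2)/\delta,\\ B(x+w)-B(x)&\le\nabla B(x)^Tw+\sum_{j\in I}\omega(w_j/x_j).\end{aligned}$$

Expand $\ell(\cdot,\lambda)+\rho\pi$ to second order. Since $\pi$ is quadratic, the remainder is $O(Mr^3)=O(\kappa/M)$. This proves (3.3) with $g^Tw+\frac12w^TG(\lambda)w$ in place of $q(v)$.

By the definition of $\tilde\lambda$, we have $q(v)=g^Tw+\frac12v^TG(\lambda)v$. In variant D, $w=v$. In variant R, $\|G(\lambda)\|\lesssim M^4$, so the two quadratic terms differ by $O(M^4r^3)=O(\kappa/M^2)$. Hence (3.3) holds.

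If $\nu\ge6$ and $v=d$, Lemma 3.1 bounds the right side of (3.3) by $-3\kappa+\kappa+O(\kappa/M)\le-\kappa$. □

When $\nu$ is small, the gradient of the Lagrangian is small at the candidate point.

**Lemma 3.4.** *Let $M$ be large and $\nu<6$. Then $x_j/2\le x_j^+\le2x_j$ for $j\in I$, and*

$$\|h(x^+)-h(x)\|\lesssim\varepsilon,\qquad\|\tilde\lambda\|\lesssim M,\qquad\|\nabla_x\ell(x^+,\lambda^+)-\zeta\|\le7\varepsilon.\tag{3.4}$$

*Moreover,*

$$\rho x_i\lesssim M+\tau/x_{i'}\qquad(i\in I_c).\tag{3.5}$$

*Proof.* The bounds on $x_j^+$ follow from $\|Sd\|\le1/12$ and the first paragraph of the previous proof. With $b$ as in that proof, $\|Jd+b\|\le\sqrt{\delta\kappa}+O(r^2)\lesssim\varepsilon$.

By (2.5) and (2.10), the first equation of (2.8) reads

$$\nabla_x\ell(x,\lambda^+)+\rho\nabla\pi(x)-z+Hd=-\nu\frac\varepsilon rd.$$

Taylor's theorem therefore gives

$$\nabla_x\ell(x^+,\lambda^+)-\zeta=-\nu\frac\varepsilon rd+(G(\lambda^+)-H)d+G(\lambda^+)c(d)+O(Mr^2).\tag{3.6}$$

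Put $\theta=\|\lambda^+-\tilde\lambda\|$, so that $\|G(\lambda^+)-H\|\le L\theta$.

In variant D we have $\tilde\lambda=\lambda$, $\theta\le3$ and $c(d)=0$. Hence the last three terms of (3.6) are $O(r)=O(\varepsilon/M^3)$.

In variant R, multiply $(H+\nu N)d=-g$ by $K^T$ and use $K^TJ^T=\mathrm{Id}$. This yields

$$\lambda^+-\tilde\lambda=-K^T\Big(Hd+\nu\frac\varepsilon rd+\nu\tau S^2d\Big).\tag{3.7}$$

Only components in $F$ contribute to the right side, and $S_{jj}\le M$ on $F$. Also $\|H\|\lesssim M^4+\theta$ and $\varepsilon\le M^3r$. Thus $\theta\lesssim M^4r+r\theta$, which for large $M$ gives $\theta\lesssim M^4r\le M$. The last three terms of (3.6) are then $O(M^4r^2)=O(\varepsilon/M^2)$.

In both variants, the first term on the right of (3.6) has norm at most $6\varepsilon$, and $\|\lambda^+\|\le M+3$. This proves (3.4). Finally, $\rho x_i^+=z_{i'}-\zeta_{i'}$, where $z_{i'}\le2\tau/x_{i'}$ and, by (3.4), $|\zeta_{i'}|\lesssim M$. This proves (3.5). □

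The following lemma is the main step. It shows that the negative curvature of $\rho\pi$ pays for an exchange.

**Lemma 3.5.** *For large $M$, every exchange step chosen in Step 3 is accepted.*

*Proof.* By (2.9), $\tau/x_{i'}<\rho a/\sqrt M\le\rho x_i/\sqrt M$. Inserting this in (3.5) gives $\rho x_i\lesssim M$. Hence $x_{i'}\le x_i\lesssim M^{-3}$, and so $i,i'\notin F$. It follows that $u_i=-1$, $u_{i'}=1$, and all other nonzero components of $u$ lie in $F$. Also $\|u\|\lesssim1$.

No pair is contained in $F$. In variant D this is trivial, and in variant R it follows from $\pi(x)<M^{-2}$. Therefore $u^T\nabla^2\pi\,u=-2$. Since $\|\tilde\lambda\|\lesssim M$,

$$u^THu\le-2\rho+O(M).$$

Put $\Gamma=\rho a^2/\sqrt M$. We claim that

$$\frac{\tau a}{x_{i'}}+Ma^2+\kappa+\frac{a^2\|Ju\|^2}{\delta}\lesssim\Gamma.\tag{3.8}$$

The first term is at most $\Gamma$ by (2.9), and so is the second because $\rho\ge M^4$. For the third there are two cases. If $a=r$, then $\rho a^2\ge M\kappa$ by (2.3). If $a=x_i/4$, then $\rho a^2\ge\rho ax_{i'}/4>\sqrt M\tau/4$. The fourth term vanishes in variant R, and in variant D it is $O(a^2M^2/\varepsilon)=O(\rho a^2/M^2)$. This proves (3.8).

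We have $\|Su\|\lesssim1/x_{i'}+M$ and $Ma\le1$. Lemma 3.1 and (3.8) then give

$$a|d^TNu|\le a\varepsilon\|u\|+\tau a\|Su\|+\frac{\|Jd\|^2+a^2\|Ju\|^2}{\delta}\lesssim\Gamma.$$

Since $g+Hd=-\nu Nd$, $\nu<6$ and $q(d)\le0$,

$$q(v)=q(d)-\nu a\,d^TNu+\tfrac12a^2u^THu\le-\rho a^2+O(\Gamma).$$

It remains to bound the other terms of (3.3). By (3.8), $\|Jv\|^2/\delta\lesssim\Gamma$. The barrier terms fall into three groups.

- For $j\in I\setminus F$ other than $i$ and $i'$, we have $v_j=d_j$. These indices contribute at most $\kappa$ in total.
- For $j=i$, we have $|v_i|/x_i\le1/3$. The contribution is at most $\tau/9$.
- For $j=i'$, we have $v_{i'}/x_{i'}\ge-1/12$. Using $\omega(s)\le|s|$, the contribution is at most $\tau/12+\tau a/x_{i'}$.

Thus Lemma 3.3 applies and gives $\Psi(T(v))-\Psi(x)\le-(\sqrt M-O(1))\Gamma$. Since $\kappa\lesssim\Gamma$, this is at most $-\kappa$ for large $M$. □

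If no pair is exchangeable, all the complementarity terms of the residual are small.

**Lemma 3.6.** *Suppose that Step 5 is reached with $M$ large. Then*

$$|x_j^+\zeta_j|\lesssim\varepsilon\quad(j\in I),\qquad x_i^+x_{i'}^+\lesssim\varepsilon\quad(i\in I_c),\qquad|\zeta_i\zeta_{i'}|\lesssim M^{3/2}\varepsilon\quad(i\in I_c,\ \zeta_i<0).\tag{3.9}$$

*In variant D with $\eta=\varepsilon^2$, we also have $\min\{|\alpha|,|\beta|\}\lesssim M\varepsilon$ for every $(\alpha,\beta)\in\mathcal P(x^+,\zeta)$.*

*Proof.* Take a pair with $x_i\ge x_{i'}$. Since (2.9) fails,

$$\rho x_ix_{i'}\le4\sqrt M\,\tau\qquad\text{or}\qquad\rho x_{i'}\le144\sqrt M\,\varepsilon.\tag{3.10}$$

In the first case, multiply by $\rho$. In the second, multiply (3.5) by $\rho x_{i'}$. Using $\rho\tau\lesssim M\varepsilon$ and $x_j^+\le2x_j$, both cases give

$$\rho^2x_i^+x_{i'}^+\lesssim M^{3/2}\varepsilon.$$

This bound is symmetric in $i$ and $i'$, so we now drop the labelling. Also $0\le x_j^+z_j\le4\tau$. Hence $|x_j^+\zeta_j|\lesssim\tau+M^{3/2}\varepsilon/\rho$, and the first two claims follow. If $\zeta_i<0$, then $|\zeta_i|\le\rho x_{i'}^+$, so

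$$|\zeta_i\zeta_{i'}|\le\rho x_{i'}^+(z_{i'}+\rho x_i^+)\lesssim\rho\tau+M^{3/2}\varepsilon\lesssim M^{3/2}\varepsilon.$$

Now consider variant D with $\eta=\varepsilon^2$. Then $\rho\tau=144M\varepsilon^2$ and $\rho=M^4/\varepsilon$, so $|x_j^+\zeta_j|\lesssim\varepsilon^2$. Both cases of (3.10) give

$$\rho\min\{x_i^+,x_{i'}^+\}\lesssim M\varepsilon.$$

This also bounds $\min\{|\zeta_i|,|\zeta_{i'}|\}$ when both multipliers are negative. If $\zeta_i<0\le\zeta_{i'}$, then $|\zeta_i\zeta_{i'}|\le\rho x_{i'}^+z_{i'}\lesssim M\varepsilon^2$. The last claim follows from $\min\{|\alpha|,|\beta|\}\le\sqrt{|\alpha\beta|}$. □

The last lemma deals with the equality constraints.

**Lemma 3.7.** *Suppose that A3 holds and Step 5 is reached with $M$ large. Then $\|\lambda\|<M$ and $\|h(x^+)\|\lesssim\varepsilon$.*

*Proof.* We have $\pi(x^+)\le4\pi(x)$ and $\|x^+-x\|\lesssim r$, so $x^+\in\Omega_\sigma$ by (3.2). Put $\Lambda=\|\lambda^+\|$ and $\xi=J(x^+)^T\lambda^+$. By (3.4), $\|\xi-\zeta\|\lesssim1$. If $\Lambda>0$, apply A3 to $\lambda^+/\Lambda$.

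In case (a), (3.9) gives $\|\zeta_{F(x^+,\sigma)}\|\lesssim1$, so $\Lambda\lesssim1$. In case (b), $\zeta_j\ge0$ again gives $\Lambda\lesssim1$. In case (c), either $\Lambda\lesssim1$, or both $\zeta_i\le-\sigma\Lambda/2$ and $|\zeta_{i'}|\ge\sigma\Lambda/2$. In the latter event (3.9) gives $\Lambda^2\lesssim M^{3/2}$.

Thus $\Lambda\lesssim M^{3/4}$ in all cases, and $\|\lambda\|\le\Lambda+3<M$. The formula for $\nabla\varphi$ now shows that $\|h(x)\|=\delta\|\lambda\|<\varepsilon$. The first bound in (3.4) completes the proof. □

### 3.3. Fundamental convergence theorems

The first theorem bounds the total number of iterations, including those of failed stages.

**Theorem 3.1.** *Let A1 hold. There is a constant $C$, depending only on the numbers listed in Section 3.1, such that the following holds for every $\varepsilon\in(0,1]$.*

*(i) Under A2, Algorithm 2.2 in variant R with $\eta=\sqrt\varepsilon$ stops within $C\varepsilon^{-3/2}$ iterations. Its output is admissible and satisfies*

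$$E(x^+,\lambda^+,\zeta)\le C\varepsilon,\qquad\|\lambda^+\|\le C,\qquad\zeta_i\ge-Cx^+_{i'}\quad(i\in I_c).$$

*(ii) Under A3, Algorithm 2.2 in variant D with $\eta=\varepsilon$ stops within $C\varepsilon^{-2}$ iterations. Its output is admissible, with $E\le C\varepsilon$ and $\|\lambda^+\|\le C$.*

*(iii) If $h(\bar x)=0$, the algorithm in (ii) stops without any constraint qualification. Its output is admissible, with $E\le C\varepsilon^{1/3}$.*

*Proof.* Every stage is finite by Lemma 3.2. Let $M$ be large. Step 1 does not fail, by Lemma 3.2. Step 4 does not fail, by Lemmas 3.3 and 3.5. Hence Step 5 is reached, and $x^+\in X^\circ$ by Lemma 3.4.

In (i) and (ii), A3 holds. Lemmas 3.4, 3.6 and 3.7 give $E\lesssim M^{3/2}\varepsilon$, so the test $E\le M^2\varepsilon$ is passed for large $M$. The algorithm therefore stops at a stage with $M\lesssim1$. Whichever stage this is, the stopping test and (3.1) give the stated properties; in (i) we use $\rho=M^4\lesssim1$. By Lemma 3.2, the total number of iterations is

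$$\sum_MO\Big(\frac{M^4}{\varepsilon\eta}\Big)=O\Big(\frac1{\varepsilon\eta}\Big).$$

In (iii), use (3.2) and (3.4) in place of Lemma 3.7. They give $E\lesssim M^{3/2}\varepsilon+1/M$. The test is passed once $M$ and $M^3\varepsilon$ both exceed suitable constants. So the algorithm stops with $M\lesssim\varepsilon^{-1/3}$, and then $E\le M^2\varepsilon\lesssim\varepsilon^{1/3}$. □

Letting the tolerance tend to zero gives global convergence.

**Theorem 3.2.** *In any of the three settings of Theorem 3.1, let $(x_k^+,\lambda_k^+,\zeta_k)$ be the output for $\varepsilon_k=2^{-k}$. Then*

$$\lim_{k\to\infty}E(x_k^+,\lambda_k^+,\zeta_k)=0.$$

*In setting (ii), every accumulation point $x_*$ of $\{x_k^+\}$ is M-stationary. In setting (i), it is S-stationary, with a multiplier $\lambda_*$ such that*

$$u^T\nabla_x^2\ell(x_*,\lambda_*)u\ge0\quad\text{whenever }J(x_*)u=0\text{ and }u_j=0\text{ for all }j\in I\text{ with }(x_*)_j=0.\tag{3.11}$$

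*In setting (i), the first $k$ runs take $O(\varepsilon_k^{-3/2})$ iterations in total.*

*Proof.* The limit and the iteration count follow from Theorem 3.1. In (i) and (ii), $\lambda_k^+$ and $\zeta_k$ are bounded. Pass to a subsequence along which the triples converge to $(x_*,\lambda_*,\zeta_*)$. The limit is admissible, and $E$ is lower semicontinuous, so $x_*$ is M-stationary. In (i) we also get $(\zeta_*)_i\ge-C(x_*)_{i'}$, which gives S-stationarity.

To prove (3.11), consider the last iteration of run $k$, with iterate $x_k$. The values of $M$ are bounded, $\|K\|\le M$, $\nu<6$, and $r,\tau\to0$. Hence $x_k\to x_*$. Identity (3.7) holds for every $M$ and gives

$$(1-MLr)\,\|\lambda^+-\tilde\lambda\|\le M\big(\|G(\lambda^+)\|r+6\varepsilon_k+6\tau M^2r\big)\to0.$$

So $\tilde\lambda\to\lambda_*$.

Let $u$ be as in (3.11). By A2, the columns of $J(x_*)$ that do not belong to active bounds have rank $m$. Hence there are vectors $u_k\to u$ that vanish on those bounds and satisfy $J(x_k)u_k=0$. Every pair has a member that is zero at $x_*$, so $u_k^T\nabla^2\pi\,u_k=0$. Moreover,

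$$u_k^TNu_k=M^3\sqrt{\varepsilon_k}\,\|u_k\|^2+\tau\|Su_k\|^2\to0.$$

Passing to the limit in $u_k^T(H+\nu N)u_k\ge0$ proves (3.11). □

When evaluations are counted instead of iterations, the exponent $3/2$ does not require linear independence.

**Theorem 3.3.** *Let A1 and A3 hold for Algorithm 2.3, and let $\varepsilon\in(0,1]$. The algorithm returns an admissible triple with $\widehat E\lesssim\varepsilon$ and $\|\lambda^+\|\lesssim1$. It evaluates $f$, $h$ and their first two derivatives at $O(\varepsilon^{-3/2})$ points, and it solves $O(\varepsilon^{-3})$ trust-region subproblems.*

*Proof.* A tilde on $f$, $h$, $\ell$ or $\Psi$ denotes the function built from the current Taylor polynomials. Every step has length at most $3r\le r_0$. So all points used with one anchor lie within $2r_0\le1/2$ of it. On the part of $\Omega$ in that ball, $\tilde f$ and $\tilde h$ satisfy the derivative bounds of A1 with $2L$ in place of $L$, and

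$$|\Psi-\tilde\Psi|\lesssim Mr_0^3=\frac{\varepsilon r_0}{M},\qquad\|h-\tilde h\|\lesssim\varepsilon,\qquad\|\nabla_x\ell(\cdot,\lambda^+)-\nabla_x\tilde\ell(\cdot,\lambda^+)\|\lesssim Mr_0^2=\frac\varepsilon M.\tag{3.12}$$

*Cost of a stage.* The initial gap $\Psi-f_{\rm low}$ is $O(M)$, as in Lemma 3.2. Each change of anchor lowers $\Psi$ by at least $\varepsilon r_0/6$, so there are $O(M^2\varepsilon^{-3/2})$ anchors. A stage evaluates the functions at no more than one other point.

Add the decreases of $\tilde\Psi$ over all anchors. By (3.12), the sum is at most the initial gap plus $O(M^2\varepsilon^{-3/2}\cdot\varepsilon r_0/M)$, and so it is $O(M)$. Each accepted step contributes at least $\kappa$. The stage therefore has $O(M/\kappa)=O(M^4\varepsilon^{-3})$ iterations.

*Success for large $M$.* In variant D, Lemmas 3.3–3.6 use only the derivative bounds of A1. They therefore apply to $\tilde f$ and $\tilde h$, and Step 4 never fails. At least $r_0/(3r)$ steps are needed to reach distance $r_0$ from the anchor, and they lower $\tilde\Psi$ by at least $\varepsilon r_0/3$. By (3.12), the test in b) is passed. Thus Step 5 is reached.

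Every iterate satisfies $\Psi(x)\le\Psi(\hat x)+O(1)$, so (3.2) still holds and $x^+\in\Omega_\sigma$. Lemma 3.4 and (3.12) give $\|\nabla_x\ell(x^+,\lambda^+)-\zeta\|\le8\varepsilon$ for the true functions. The argument of Lemma 3.7 then gives $\|\lambda\|<M$, and so $\|\tilde h(x)\|<\varepsilon$. By (3.4) and (3.12), $\|h(x^+)\|\lesssim\varepsilon$.

The last part of Lemma 3.6 now yields $\widehat E\lesssim M\varepsilon$, so the test in c) is passed. The algorithm therefore stops with $M\lesssim1$. The stopping test, (3.1) and the cost of a stage give the result. □

**Remark 3.2.** The exponent $3/2$ cannot be lowered in a bound independent of $n$. Carmon et al. [3] prove that, for a fixed initial gap and a fixed Lipschitz constant of the Hessian, every deterministic derivative-based method needs at least a constant multiple of $\varepsilon^{-3/2}$ evaluations to reach $\|\nabla f\|\le\varepsilon$ in high dimension.

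Up to constant scale factors and rotations, their hard functions are $\varepsilon^{3/2}\bar f_T(x/\sqrt\varepsilon)$ with $T$ of order $\varepsilon^{-3/2}$. Here $\|\nabla\bar f_T\|\le23\sqrt T$, and the second and third derivatives of $\bar f_T$ are bounded independently of $T$. These functions are instances of (1.3) with $m=0$ and $I=\emptyset$, and they satisfy A1–A3 with fixed constants.

## 4. Application

We now return to problem (1.1). Since $h$ in (1.2) contains $\nabla_yf_l$ and $\nabla_yg_l$, the algorithm uses third derivatives of the lower-level data. For simplicity, all data in this section are $C^4$.

The first result shows that the limits of variant R are stationary for the bilevel problem itself, provided that the follower's active constraints are independent there.

**Corollary 4.1.** *Apply setting (i) of Theorem 3.2 to (1.2), and let $x_*$ be an accumulation point. Then $(t_*,y_*)$ is feasible for (1.1). Suppose that the $y$-gradients of the active components of $g_l$ are linearly independent at $(t_*,y_*)$. Then there is $C_*$ such that*

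$$f_u(t,y)\ge f_u(t_*,y_*)-C_*\|(t,y)-(t_*,y_*)\|^2$$

*for all feasible points of (1.1) near $(t_*,y_*)$. In particular, $f_u$ has no first-order descent direction in the tangent cone to the feasible set of (1.1).*

*Proof.* The point $x_*$ is feasible for (1.2), and the KKT conditions are sufficient for the convex lower level. So $(t_*,y_*)$ is feasible for (1.1).

Let $A$ be the follower's active set at $(t_*,y_*)$. At a nearby feasible point $(t,y)$, only constraints in $A$ can be active, and their gradients remain independent. The follower therefore has a multiplier supported on $A$, namely $\mu_A=-(\nabla_yg_{l,A})^\dagger\nabla_yf_l$, where $\dagger$ denotes the pseudoinverse. This expression is $C^1$ in $(t,y)$. Hence $(t,y)$ extends to a feasible point $x$ of (1.2) with $\|x-x_*\|=O(\|(t,y)-(t_*,y_*)\|)$.

We have $\zeta_*^Tx_*=0$. By S-stationarity, $(\zeta_*)_j<0$ is possible only if $j\in I_c$ and $(x_*)_{j'}>0$. In that case $x_j=0$ for $x$ near $x_*$. Thus $\zeta_*^T(x-x_*)\ge0$, and

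$$f(x)-f(x_*)=\ell(x,\lambda_*)-\ell(x_*,\lambda_*)=\zeta_*^T(x-x_*)+O(\|x-x_*\|^2)$$

gives the claim. □

The second result identifies a standard class for which A3 holds, whether or not MPCC-LICQ does. The verification of NNAMCQ is a familiar monotonicity argument; compare [24].

**Corollary 4.2.** *Let $\bar x$ be feasible for (1.2), let $\Omega$ be compact, and let $g_u$ depend only on $t$. Suppose that at every feasible point of (1.1):*

- *the constraints $g_u\le0$ satisfy the Mangasarian-Fromovitz qualification;*
- *$\nabla^2_{yy}f_l$ is positive definite;*
- *the $y$-gradients of the active components of $g_l$ are linearly independent.*

*Then the conclusions of Theorems 3.1(ii) and 3.3 hold for (1.2).*

*Proof.* A1 follows from compactness. By Remark 3.1, it suffices to verify pointwise NNAMCQ at feasible points. Split $\lambda'=(\alpha,\beta,\gamma)$ according to the three equations in (1.2), and let $W=\nabla_{yy}^2(f_l+\mu^Tg_l)\succ0$. The vector $\xi=J^T\lambda'$ has the blocks

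$$\xi_y=W\beta+\nabla_yg_l\,\gamma,\qquad\xi_{s_u}=\alpha,\qquad\xi_{s_l}=\gamma,\qquad\xi_\mu=\nabla_yg_l^T\beta.$$

Suppose that $\xi$ has the properties excluded by NNAMCQ. Then $\xi_y=0$, and $\xi_i\xi_{i'}\ge0$ for every pair. Hence

$$0=\beta^T\xi_y=\beta^TW\beta+\xi_\mu^T\xi_{s_l}\ge\beta^TW\beta,$$

so $\beta=0$. Now $\nabla_yg_l\,\gamma=0$ with $\gamma$ supported on active constraints, so $\gamma=0$. Finally, $\xi_t=\nabla g_u\,\alpha=0$ with $\alpha\ge0$ supported on active constraints, so $\alpha=0$. □

In this class, a feasible $\bar x$ is obtained by solving the follower's problem once, at a point $t$ with $g_u(t)\le0$ where that problem has a solution.

## 5. Concluding remarks

We have kept the follower's complementarity conditions and replaced an asymptotic statement by worst-case bounds. Under A1, the results are as follows.

- With uniform MPCC-LICQ, $O(\varepsilon^{-3/2})$ trust-region subproblems give approximate S-stationarity in the residual $E$. This is the optimal order for unconstrained minimization. Neither strict complementarity nor an enumeration of branches is needed.
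- With uniform NNAMCQ, approximate M-stationarity takes $O(\varepsilon^{-2})$ subproblems in the residual $E$, or $O(\varepsilon^{-3/2})$ evaluations in the residual $\widehat E$.

We do not claim that the subproblem counts under NNAMCQ are optimal. The analysis assumes exact solutions of (2.7). The powers of $M$ were chosen to keep the proofs short, and we have not tested the method numerically.
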